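# Refreshing Wanda Masks Prunes the Model in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse zeroth-order (ZO) fine-tuning updates a fraction $r$ of the weights of a dense model. WISD-MeZO (Wen et al., 2026) selects these weights by Wanda scores and repeats the selection during training. We ask what this repetition does to the model. For wide layers and frequent refreshes, we prove that it prunes the model, whatever the loss. Let $\mu$ be the mean pretrained weight magnitude and $v$ the sum of squared update coefficients. The unselected weights of a typical row vanish in normalized $\ell_1$ norm by $v=3\mu^2/r^2$. For small $r$, their mass follows the law $(\mu-r\sqrt{2v/\pi})_+$. Refreshing also reverses Wanda's preference for large activations. With static activations, the captured gradient energy obeys an arcsine law. If the pretrained weights are independent of the activations, it falls below that of a random mask before pruning is complete.

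## 1 Introduction

MeZO (Malladi et al., 2023) fine-tunes a language model from loss values alone, and sparse variants restrict its perturbations to a mask. Wen et al. (2026) build the mask from the Wanda pruning score (Sun et al., 2024). Their design has two aims: no weight is removed, and the mask captures more gradient energy than a random one. Their theory covers a mask computed once. They also propose WISD-MeZO, which recomputes the mask periodically and has higher average scores in their experiments.

Recomputing creates feedback, because the score depends on weights that the optimizer has just moved. *Does the model stay dense, and does the mask stay informative?*

We show that both properties are lost under frequent refreshing. ZO updates make the selected weights diffuse. A weight that wanders toward zero is deselected and stays small, and another takes its place. Selected weights therefore avoid zero, so the $\ell_1$ norm of a row is conserved. As they spread, they draw their mass from the unselected weights until none is left. Weights with large activations are kept in the mask longer, so they are the most likely to be driven to zero.

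We make three contributions.

- **Loss-Free Diffusion Formula.** We prove an Itô formula for the actual finite-difference iterates with adaptive masks. It assumes nothing about the loss.
- **Pruning Law.** We prove that pruning is completed at a finite, observable noise level, even when activations change during training. We find the sharp constant as $r\to0$.
- **Mask Inversion.** We show that the mask loses its preference for outlier features and can become worse than random. For static activations and small $r$, we compute the energy curve up to the pruning time.

## 2 Related Work

Sparse-MeZO (Liu et al., 2025) updates the weights below a fixed magnitude threshold, and CurvZO (Wang et al., 2026) adapts its support to curvature signals. Ilin et al. (2026) use Wanda-style scores to choose sparse fine-tuning supports. The energy guarantee of Wen et al. (2026) concerns one parameter value and contains a ratio of smallest to largest squared weights, so it does not control the mask along training. Hoy et al. (2026) show that evolution strategies drift like a random walk, by experiments and by analysis of flat, linear and quadratic landscapes. We build on that picture, remove the landscape assumption, and add the feedback between the walk and the mask. Noise-induced sparsity is known for SGD, where it comes from the multiplicative structure of gradient noise (Andriushchenko et al., 2023; Chen et al., 2023). Here it comes from the selection rule.

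The closest probabilistic models are rank-based diffusions. For two particles of which only the leader diffuses, Fernholz et al. (2013) show that the laggard is pushed down by a local time. This is the simplest instance of our ratchet. The mean-field limit of Jourdain and Reygner (2013) requires a continuous diffusion coefficient that vanishes on no interval of ranks. Our coefficient vanishes on a fraction $1-r$ of the ranks, and the ranking depends on changing activations. Our proofs use the Rademacher–Menshov decomposition, a convex comparison in the spirit of Hajek (1985), and Abel inversion.

## 3 Preliminaries

### 3.1 Zeroth-Order Optimization

Consider one layer $\mathbf W\in\mathbb R^{m\times n}$ of a network whose other layers may also be trained. The update of Wen et al. is
$$
\mathbf W^{t+1}=\mathbf W^t+h_t\,\mathbf Z^t\odot\mathbf M^t,\qquad h_t=-\eta_t\frac{L_+-L_-}{2\epsilon\sqrt r},\qquad 0\le t<T,
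$$
where $L_\pm$ are the two perturbed mini-batch losses. The matrix $\mathbf W^0$ is deterministic. The history $\mathcal F_t$ determines $\mathbf W^t$ and $\mathbf M^t$, and $\mathbf Z^t$ is a standard Gaussian matrix independent of $\mathcal F_t$.

We allow $h_t$ to be any $\mathcal F_{t+1}$-measurable scalar. This covers every loss, learning rate and radius, as well as clipped or sign-normalized loss differences.

### 3.2 Wanda Importance Score

At each multiple of $\tau$, the mask selects in every row the $k=rn$ largest scores $q_j|\mathbf W_{ij}|$. Here $q_j>0$ is the current calibration norm of input feature $j$. We take $T$ to be a multiple of $\tau$ and refresh at time $T$ as well. Selected coordinates are called *active* and the others *frozen*.

Activations are *static* if $q$ is deterministic and constant in time. This holds, conditionally on the calibration data, when the norms are cached or the layer's inputs are unaffected by training.

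## 4 Methodology

### 4.1 The Noise Clock

We measure time by
$$V_t=\sum_{u<t}h_u^2,$$
which can be read from a training log. Choose a row uniformly at random, independently of the run. For $0\le v\le V_T$, let $w(v)$ and $M(v)$ be its weights and mask at the last refresh with clock at most $v$. Write $\langle\cdot\rangle$ for the average over the $n$ columns.

### 4.2 Frozen Mass and Energy Capture

We track
$$
F(v)=\langle(1-M(v))\,|w(v)|\rangle,\qquad \rho(v)=\frac{\langle q^2M(v)\rangle}{\langle q^2\rangle}.
$$
The *frozen mass* $F$ is the normalized $\ell_1$ distance from the row to its Wanda-pruned version. For $\xi>0$, put $v_\xi=\inf\{v\le V_T:F(v)\le\xi\}$, with $\inf\emptyset=\infty$.

The quantity $\rho$ is the row-wise gradient energy capture ratio of Wen et al. when calibration is exact and inputs are independent of backpropagated errors. A uniform random mask has expected capture $r$.

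## 5 Theoretical Analysis

We consider a sequence of runs with fixed $r\in(0,1)$. The symbol $o(1)$ denotes a quantity that tends to zero in probability along this sequence, uniformly over the clock values in the statement. Probability refers to both the run and the row. All clock values lie in $[0,V_T]$.

### 5.1 Diffusion Analysis

**Assumption 5.1 (Wide Layer and Frequent Refreshes).** We have
$$(1+\log T)^2\Big(\frac1n+\frac T{mn}\Big)\to0,$$
and $V_T\le\bar V$ for a constant $\bar V$. The largest clock increase $\delta^2$ between consecutive refreshes tends to zero in probability.

Thus there are far fewer steps than parameters. The constant $\bar V$ is arbitrary, and the bound can be enforced by stopping the run. For example, $m=n=T$, $\tau=1$ and $|h_t|=\sqrt{\bar V/T}$ satisfy the assumption with any rule for the signs.

**Assumption 5.2 (Row Statistics and Activation Spread).** For constants $\mu,\sigma>0$ and $\kappa\ge1$,
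$$\langle|w(0)|\rangle=\mu+o(1),\qquad\langle w(0)^2\rangle=\sigma^2+o(1),$$
and $\max_jq_j\le\kappa\min_jq_j$ at every refresh.

Within this bound, the activations may depend on the history in any way. Both assumptions remain in force below.

**Lemma 5.3 (Loss-Free Itô Formula).** *Let $\phi_j(v,x)$ be deterministic functions whose partial derivatives of orders one to three are bounded uniformly over columns and runs. Then, for $u\le v$,*
$$
\langle\phi(v,w(v))\rangle-\langle\phi(u,w(u))\rangle=\int_u^v\Big\langle\big(\partial_v\phi+\tfrac12M(z)\,\partial_x^2\phi\big)(z,w(z))\Big\rangle dz+o(1).
$$
*The error is uniform over any bounded Euclidean parameter in which $\phi,\partial_v\phi,\partial_x^2\phi$ are uniformly Lipschitz. Also, $\langle|w(v)-w(v-)|\rangle=o(1)$.*

The lemma concerns averages over a typical row. It leaves the optimizer free to make progress along a few directions in weight space.

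### 5.2 Pruning Analysis

Set $\beta=1/(2\kappa)$ in general and $\beta=1$ for static activations. Put $\gamma=\beta/(1+\beta)$.

**Lemma 5.4 (Conservation and Ratchet).** *Fix $\xi>0$.*

*(a) $\langle|w(v)|\rangle\ge\mu-o(1)$ for all $v$, and $\langle|w(v)|\rangle=\mu+o(1)$ for $v\le v_\xi$.*

*(b) $F(v)\le\kappa F(u)+o(1)$ for $u\le v$.*

*(c) $\langle(1-M(v))|w(v)|^{1+\beta}\rangle\le C_\kappa\sigma^{1+\beta}+o(1)$ for all $v$.*

Part (b) makes pruning permanent. Part (c) keeps the frozen weights on the pretrained scale, although the active ones grow to order $\sigma/r$.

**Theorem 5.5 (Pruning Law).** *For every $r\in(0,1)$:*

*(a) $F(v)\ge\mu-\sqrt{r\sigma^2+r^2v}-o(1)$.*

*(b) $F(v)=o(1)$ for all $v\ge3\mu^2/r^2$.*

*(c) With an implied constant depending only on $\kappa$,*
$$F(v)=\Big(\mu-r\sqrt{2v/\pi}+O_\kappa(\sigma r^\gamma)\Big)_++o(1).$$

The window given by (a) and (b) does not involve the activations. As $r\to0$, part (c) places the end of pruning asymptotically at
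$$V^*=\frac{\pi\mu^2}{2r^2}.$$

### 5.3 Energy Analysis

We next ask which weights survive. The first result allows changing activations and a fixed density.

**Assumption 5.6 (Persistent Outlier Features).** There are constants $\alpha\in(0,1)$ and $g>1$ and a deterministic set $J$ of $\alpha n$ columns such that $\min_Jq\ge g\max_{J^c}q$ at every refresh. The empirical laws of $|w_j(0)|$ on $J$ and on $J^c$ are within $o(1)$ in Wasserstein-1 distance.

Let $\rho_J(v)$ be the fraction of $J$ that is active.

**Theorem 5.7 (Loss of Outlier Preference).** *Suppose Assumption 5.6 holds and $r<\mu^2/\sigma^2$. There is $C=C(r,\alpha,\mu,\sigma)$ such that, for every $\xi>0$, on the event $v_\xi<\infty$,*
$$\rho_J(v_\xi)\le r+C\sqrt\xi+o(1).$$
*If $\alpha<r$, then also*
$$\rho_J(v_\xi)\le r\sqrt{\frac{2/\pi}{1-r\sigma^2/\mu^2}}+C\sqrt{\xi+1/g}+o(1).$$

However strongly the score favors $J$, the mask contains no more than a random share of $J$ when pruning is completed. For static activations we can compute the approach to this point.

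**Assumption 5.8 (Limiting Row Profile).** Activations are static and scaled to lie in $[1,\kappa]$. The empirical law of $(|w_j(0)|,q_j)$ converges weakly in probability to the law of a pair $(X,Q)$.

Then $\mathbb EX=\mu$. Define $\Gamma:[0,\mu]\to\mathbb R$ by
$$
\Gamma\big(\mathbb E(X-\theta/Q)_+\big)=\frac{\mathbb E[Q^2(X-\theta/Q)_+]}{\mathbb EQ^2},\qquad0\le\theta\le\infty.
$$
Since $Q^2/\mathbb EQ^2\le\kappa^2$, this function is well defined and Lipschitz, with $0\le\Gamma'\le\kappa^2$ almost everywhere. Put
$$\Lambda(z)=\frac2\pi\int_0^{\pi/2}\Gamma'(\mu\sqrt z\sin\vartheta)\,d\vartheta,\qquad0<z\le1.$$

**Theorem 5.9 (Arcsine Law for Energy Capture).** *Under Assumption 5.8, for each $z_0\in(0,1/2)$ there is $C=C(\kappa,\mu,\sigma,z_0)$ such that*
$$\Big|\frac{\rho(zV^*)}r-\Lambda(z)\Big|\le Cr^{1/6}\log\frac2r+o(1),\qquad z_0\le z\le1-z_0.$$
*The function $\Lambda$ is continuous on $(0,1]$. If $X$ and $Q$ are independent and $Q$ is not constant, then*
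$$2/\pi\le\Lambda(1)<1,$$
*and $2/\pi$ is the best lower bound valid for all such profiles.*

For each such profile and all small $r$, the refreshed mask is therefore strictly worse than a random mask on an interval of clock values before $V^*$.

## 6 Gaussian Weights and Scope

For Gaussian rows, $\mu^2=2\sigma^2/\pi$, so $V^*=\sigma^2/r^2$. Table 1 evaluates the proved bounds at the densities used by Wen et al.

**Table 1: Bounds for Gaussian rows.** The last column takes $\alpha<r$, $\xi\to0$ and $g\to\infty$.

| $r$ | $\sqrt v/\sigma$ when pruning is completed | Upper bound on $\rho_J/r$ at that time |
|---|---|---|
| 0.05 | 15.3 to 27.7 | 0.84 |
| 0.1 | 7.3 to 13.9 | 0.87 |
| 0.2 | 3.3 to 7.0 | 0.97 |
| 0.4 | 1.2 to 3.5 | 1 |

In this limit, the initial mask contains essentially all outlier coordinates. At $r=0.05$, it contains at most $4.2\%$ of them when pruning is completed.

These results are asymptotic, and we report no experiments. The runs of Wen et al. use at most ten masks, so we do not claim that they reach this regime. We also make no claim about the loss of the pruned model or about energy capture after pruning.

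## 7 Conclusion

Frequent refreshing turns Wanda-guided ZO fine-tuning into a pruning procedure and removes the energy advantage of the mask. Both effects are governed by the logged quantity $\sum_th_t^2$, on the scale $\mu^2/r^2$. Their source is the use of updated weights in the score. If each refresh combined new activations with the *pretrained* magnitudes, then weights below $1/\kappa$ times the $k$-th largest magnitude in their row would never move.

## Appendix A: Proofs

### A.1 Notation and Selection Inequalities

"W.h.p." means with probability tending to one. Auxiliary constants are fixed while we pass to the limit along the runs. In particular, a quantity bounded by $C\lambda+o(1)$ for every fixed $\lambda>0$ is bounded by $o(1)$.

To *mollify at scale $\lambda$* is to convolve in the weight variable with a smooth even probability density $\omega$ supported in $(-\lambda,\lambda)$. This changes a 1-Lipschitz function by at most $\lambda$ and makes it admissible in Lemma 5.3. The mollified absolute value $|x|_\lambda$ is convex. It equals $|x|$ for $|x|\ge\lambda$ and is at most $\lambda$ otherwise.

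When a test function depends on a terminal clock $v$, we extend it smoothly beyond $v$ and treat $v$ as a parameter. We call $\partial_v\phi+\frac12M\partial_x^2\phi$ the *drift*. The variable $B_s$ has law $N(0,s)$.

The selection rule gives
$$M_j=1,\ M_{j'}=0\quad\Longrightarrow\quad|w_{j'}|\le\kappa|w_j|.\tag{1}$$
Let $b$ be the $(k+1)$-th largest magnitude in the row. The largest frozen magnitude is at least $b$ and at least $F$. Hence
$$M_j=1\quad\Longrightarrow\quad|w_j|\ge\max(b,F)/\kappa.\tag{2}$$
Let $I$ index the $n-k$ smallest magnitudes. Pair the frozen coordinates outside $I$ with the equally many active coordinates inside $I$. By (1), every nondecreasing $f$ satisfies
$$\sum_{j:M_j=0}f(|w_j|)\le\sum_{j\in I}f(\kappa|w_j|).\tag{3}$$

Finally, let $\theta$ be the largest frozen score. With static activations, the previously frozen coordinates keep their scores until the next refresh. Both $\theta$ and the sum of squared frozen scores are then nonincreasing.

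### A.2 Proof of Lemma 5.3

Let $c^t_{ij}$ be uniformly bounded and $\mathcal F_t$-measurable.

*First-order terms.* Define the $T\times m$ matrix $Y_{ti}=n^{-1}\sum_jc^t_{ij}Z^t_{ij}$. For deterministic unit vectors $x,y$, successive conditioning gives
$$\mathbb E\exp(s\,x^\top Yy)\le\exp(Cs^2/n),\qquad s\in\mathbb R.$$
Take $1/4$-nets of the two unit spheres, of sizes at most $9^T$ and $9^m$. A union bound gives $\mathbb E\|Y\|_{\rm op}^2\le C(T+m)/n$.

Every initial interval of steps is a union of at most $\ell=\lceil\log_2T\rceil+1$ dyadic intervals. Write $h_D$ for the restriction of $h$ to a dyadic interval $D$. On each of the $\ell$ levels, the squared norms $\|h_D\|_2^2$ sum to at most $\bar V$. Therefore
$$
\sum_i\max_t\Big|\sum_{u<t}h_uY_{ui}\Big|^2\le\ell\sum_D\|Y^\top h_D\|_2^2\le\ell^2\bar V\|Y\|_{\rm op}^2 .
$$
This holds pathwise, so the dependence of $h$ on $\mathbf Z$ is irrelevant. Dividing by $m$ and using Assumption 5.1, we obtain for the random row
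$$\max_t\Big|\sum_{u<t}h_u\langle c^uZ^u\rangle\Big|=o(1).\tag{4}$$

*Higher-order terms.* We have $\log T=o(\sqrt n)$. The conditional Bernstein inequality and a union bound give
$$\max_t\big|\langle c^t((Z^t)^2-1)\rangle\big|=o(1).\tag{5}$$
Gaussian concentration for the $\ell_3$ norm gives $\max_t\langle|Z^t|^3\rangle\le27$, except with probability $Te^{-n^{2/3}/2}\to0$.

*Taylor expansion.* Let $\phi^t$ be $\mathcal F_t$-measurable functions with the stated derivative bounds. In each coordinate,
$$
\begin{aligned}
\phi^t(V_{t+1},W^{t+1})-\phi^t(V_t,W^t)={}&h_t^2\big(\partial_v\phi^t+\tfrac12M^t\partial_x^2\phi^t\big)+h_tM^tZ^t\partial_x\phi^t\\
&+\tfrac12h_t^2M^t((Z^t)^2-1)\partial_x^2\phi^t+O\big(|h_t|^3(1+|Z^t|^3)\big),
\end{aligned}
$$
with derivatives evaluated at $(V_t,W^t)$. Average over the row and sum over any interval of steps. By (4), (5) and $\sum|h_t|^3\le\delta\bar V$, all terms after the first contribute $o(1)$, uniformly in the interval.

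*Passing to refresh times.* During the block that starts at a refresh $t'$, take $\phi^t(x)=\sqrt{1+(x-W^{t'})^2}-1$. For $t'\le t\le t'+\tau$ we obtain
$$\Big\langle\sqrt{1+(W^t-W^{t'})^2}-1\Big\rangle\le\delta^2/2+o(1).$$
Jensen's inequality gives $\langle|W^t-W^{t'}|\rangle=o(1)$, uniformly over blocks. This proves the jump bound.

For a deterministic $\phi$, the functions $\partial_v\phi$ and $\partial_x^2\phi$ are Lipschitz. We may thus replace $W^t$ by $W^{t'}$ in the drift, and the sum by an integral, at cost $o(1)$. Finally, the error is Lipschitz in any parameter of the stated kind, so a finite net gives uniformity. ∎

### A.3 Proof of Lemma 5.4

(a) The drift of $|x|_\lambda$ is nonnegative. If $\lambda<\xi/\kappa$, it vanishes before $v_\xi$ by (2). Let $\lambda\to0$.

(b) The test function $\sqrt{1+x^2}$ shows that $\langle|w|\rangle$ is bounded by a constant w.h.p. Since $rb\le\langle|w|\rangle$, we have $b\le\bar b$ at all clocks w.h.p., for a constant $\bar b$. For $y\ge0$, define
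$$
S_y=\frac1n\sum_{j\in I}(|w_j|-y)_+=\max_{A\ge y}\Big\{\big\langle(\min(|w|,A)-y)_+\big\rangle-r(A-y)\Big\}.
$$
The identity holds because the $k$ largest coordinates contribute at most $r(A-y)$, and the maximum is attained at $A=\max(b,y)$.

Fix $\xi>0$ and suppose $b>\kappa(y+\xi)$ on $[u,v)$. By (2), every active magnitude exceeds $y+\xi$. The function $(\min(|x|,A)-y)_+$ is concave on each of the half-lines $x\ge y$ and $x\le-y$. After mollification at scale $\lambda<\xi$, its drift is nonpositive. Apply Lemma 5.3 uniformly in $A\in[y,\max(\bar b,y)]$ and let $\lambda\to0$. This gives $S_y(v)\le S_y(u)+o(1)$.

The jumps of $S_y$ are $o(1)$. Restarting after the last refresh at which the lower bound on $b$ fails, we get for all $u\le v$
$$
S_y(v)\le\max\Big\{S_y(u),\ \sup_{z:\,b(z)\le\kappa(y+\xi)}S_y(z)\Big\}+o(1).\tag{6}
$$
For $y=0$, the supremum is at most $\kappa\xi$. Hence $S_0(v)\le S_0(u)+o(1)$. Now use $S_0\le F\le\kappa S_0$, where the second inequality is (3).

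(c) For static activations, the sum of squared frozen scores is nonincreasing. Thus $\langle(1-M)w^2\rangle\le\kappa^2\sigma^2+o(1)$.

In general, take $y>0$ and $\xi=y/(2\kappa)$ in (6). For $x\le(\kappa+\frac12)y$ we have $(x-y)_+\le(1-\beta)(x-y/2)_+$. Also $S_y(0)\le\sigma^2/y+o(1)$. So $\Phi(y)=\sup_vS_y(v)$ satisfies
$$\Phi(y)\le\max\{\sigma^2/y,\ (1-\beta)\Phi(y/2)\}+o(1).$$
We have $\Phi(\sigma)\le\Phi(0)\le\sigma+o(1)$ and $1-\beta\ge\frac12$. By induction, $\Phi(2^\ell\sigma)\le(1-\beta)^\ell\sigma+o(1)$ for each $\ell\ge0$. Since $S_y=0$ for $y\ge\bar b$ w.h.p., only finitely many of these bounds are needed in
$$
\frac1n\sum_{j\in I}|w_j|^{1+\beta}=\beta(1+\beta)\int_0^\infty S_y\,y^{\beta-1}dy\le C\sigma^{1+\beta}\sum_{\ell\ge0}\big((1-\beta)2^\beta\big)^\ell+o(1).
$$
The series converges because $(1-\beta)2^\beta\le(2/e)^\beta<1$. Inequality (3) transfers the bound to the frozen coordinates. ∎

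### A.4 Heat-Kernel Identities

For $s>0$, define
$$
p_s=\frac1{\sqrt{2\pi s}},\qquad d_s(x)=p_s\big(1-e^{-x^2/2s}\big),\qquad\psi_s(x)=\mathbb E|x+B_s|-\mathbb E|B_s|=\int_s^\infty d_z(x)\,dz,
$$
$$
\chi_s=\frac{\psi_s-\psi_{4s}}{\sqrt{2s/\pi}},\qquad K_s(z)=\frac{p_{s+z}-p_{4s+z}}{\sqrt{2s/\pi}}.
$$
Since $\int_s^{4s}p_z\,dz=\sqrt{2s/\pi}$,
$$0\le\chi_s(x)\le1-e^{-x^2/2s}\le\min\big(|x|/\sqrt s,\ x^2/s\big).\tag{7}$$
The function $K_s$ is a decreasing probability density on $[0,\infty)$, with
$$K_s(0)=\frac1{4s},\qquad K_s(z)\le\frac{C\sqrt s}{(s+z)^{3/2}},\qquad\int_v^\infty K_s\le\frac32\sqrt{\frac sv}.\tag{8}$$
We write $(f*p)(v)=\int_0^vf(u)p_{v-u}\,du$, and likewise for $K_s$.

**Lemma A.1.** *Let $a_j\in[0,\kappa^2]$ be deterministic, put $\rho_a=\langle aM\rangle$, and fix $s>0$. At every clock $v>0$,*
$$\langle aM|w|\rangle=\rho_a*p+O_\kappa(\sigma r^\gamma)+o(1),\tag{9}$$
$$\langle M(1-\chi_s(w))\rangle\le\tfrac32r\sqrt{s/v}+\langle(1-M)\chi_s(w)\rangle+o(1).\tag{10}$$
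*For static activations,*
$$\rho_a=\rho_a*K_s+O_\kappa\big(r\sqrt{s/v}+\sigma^2/s\big)+o(1).\tag{11}$$

*Proof.* We have $\partial_s\psi_s=-d_s$ and $\frac12\psi_s''=p_s-d_s$. The drift of $a\psi_{s+v-u}(x)$ at clock $u$ is thus $a(Mp+(1-M)d)$, evaluated at $s+v-u$. Lemma 5.3 gives
$$\langle a\psi_s(w(v))\rangle=\int_0^v\rho_a(u)\,p_{s+v-u}\,du+R_s+o(1),\tag{12}$$
where
$$R_s=\langle a\psi_{s+v}(w(0))\rangle+\int_0^v\big\langle a(1-M(u))\,d_{s+v-u}(w(u))\big\rangle du.$$
The remainder $R_s$ is nonnegative and nonincreasing in $s$.

We have $d_s(x)\le|x|^{1+\beta}s^{-1-\beta/2}$. By Lemma 5.4(c), both $R_s$ and $\langle a(1-M)\psi_s(w)\rangle$ are $O_\kappa(\sigma^{1+\beta}s^{-\beta/2})+o(1)$. Also,
$$0\le|x|-\psi_s(x)\le\sqrt s,\qquad0\le\int_0^v(p_z-p_{s+z})\,dz\le\sqrt s.$$
So (12) gives (9) with error $O_\kappa(r\sqrt s+\sigma^{1+\beta}s^{-\beta/2})$. Choose $\sqrt s=\sigma r^{-1/(1+\beta)}$.

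For general $s$, subtracting (12) at $s$ and $4s$ gives
$$\langle a\chi_s(w)\rangle=\rho_a*K_s+\frac{R_s-R_{4s}}{\sqrt{2s/\pi}}+o(1).$$
For $a=1$, we have $\rho_a=r$. Dropping the nonnegative remainder and using (8) proves (10).

For static activations, this remainder and $\langle(1-M)\chi_s\rangle$ are $O_\kappa(\sigma^2/s)+o(1)$. Then (11) follows from (10) and
$$\rho_a=\langle a\chi_s\rangle+\langle aM(1-\chi_s)\rangle-\langle a(1-M)\chi_s\rangle.\qquad∎$$

### A.5 Proof of Theorem 5.5

(a) Let $\phi_A(x)=|x|-x^2/(4A)$ for $|x|\le2A$, and $\phi_A(x)=A$ otherwise. Then $\phi_A''\ge-1/(2A)$ as a distribution, and
$$|x|-x^2/(4A)\le\phi_A(x)\le\min(|x|,A).$$
Mollification and Lemma 5.3 give
$$F(v)+rA\ge\langle\phi_A(w(v))\rangle\ge\mu-\frac{\sigma^2+rv}{4A}-o(1).$$
Take $A=\frac12\sqrt{\sigma^2/r+v}$, which ranges over a compact subset of $(0,\infty)$.

(b) Fix $\xi>0$. Put
$$H_s(x)=\int_0^s\operatorname{erf}\big(|x|/\sqrt{2z}\big)\,dz\quad(s>0),\qquad H_s(x)=s\quad(s\le0).$$
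For $s>0$, this is the expected minimum of $s$ and the time at which Brownian motion started at $x$ hits zero. Away from $x=0$, the function $H$ is smooth, with $\partial_sH\ge0$ and $\frac12\partial_x^2H=\partial_sH-1$. Moreover, $H_v(x)\le|x|\sqrt{8v/\pi}$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to zero near the origin and to one on $|x|\ge\xi/(2\kappa)$. For $v\le v_\xi$, use $\phi(u,x)=\zeta(x)H_{v-u}(x)$, which vanishes at $u=v$. By (2), its drift is $-1$ on active coordinates. It is nonpositive on frozen ones. Hence
$$rv\le\mu\sqrt{8v/\pi}+o(1).$$
Since $8/\pi<3$, this fails w.h.p. at $v=3\mu^2/r^2$. So w.h.p. a run that reaches this clock has $v_\xi<3\mu^2/r^2$. Lemma 5.4(b) then gives $F\le\kappa\xi+o(1)$ at all later clocks. Let $\xi\to0$.

(c) Equation (9) with $a=1$ reads
$$\langle M|w|\rangle=r\sqrt{2v/\pi}+O_\kappa(\sigma r^\gamma)+o(1).$$
The same estimate holds at $v=0$ by Cauchy–Schwarz. Since $F=\langle|w|\rangle-\langle M|w|\rangle\ge0$, Lemma 5.4(a) gives the lower bound at all clocks and the upper bound for $v\le v_\xi$. For $v>v_\xi$, we have $F(v)\le\kappa\xi+o(1)$. Let $\xi\to0$. ∎

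### A.6 Proof of Theorem 5.7

By enlarging $C$, we may assume $\xi\le(\mu-\sigma\sqrt r)/2$. Theorem 5.5(a) gives
$$r^2v_\xi\ge(\mu-\xi)^2-r\sigma^2-o(1).\tag{13}$$
In particular, $v_\xi$ is bounded below w.h.p., uniformly in $\xi$.

Write $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_0$ for averages over $J$ and $J^c$. Fix $x>0$. By (7), $1-\chi_{x^2}(w)\ge e^{-1/2}$ when $|w|<x$. So (7) and (10), with $s=x^2$, give at clock $v_\xi$
$$\langle M\mathbf 1\{|w|<x\}\rangle\le C(x+\xi/x)+o(1).$$
Consequently,
$$\rho_J(v_\xi)\le\frac1x\big\langle\min(|w(v_\xi)|,x)\big\rangle_1+C(x+\xi/x)+o(1).\tag{14}$$

Put $c=\theta/\min_Jq$. Coordinates in $J$ with $|w_j|>c$ are active, and coordinates in $J^c$ with $|w_j|<gc$ are frozen. Before $v_\xi$, we have $c\ge F/\kappa>\xi/\kappa$.

*First bound.* Choose $2\lambda<\min(g-1,1)\,\xi/\kappa$. For $y\in\mathbb R$, define
$$
\phi_y(w)=\int\min(|w|_\lambda,\,y+z)\,\omega(z)\,dz,\qquad\Delta(u,y)=\langle\phi_y(w(u))\rangle_1-\langle\phi_y(w(u))\rangle_0.
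$$
Write $\omega_y=\omega(|w|_\lambda-y)$. Then $\partial_y^2\Delta=\langle\omega_y\rangle_0-\langle\omega_y\rangle_1$. Before $v_\xi$, active magnitudes exceed $\lambda$, so the drift of $\Delta$ is
$$\tfrac12\big(\langle M\omega_y\rangle_0-\langle M\omega_y\rangle_1\big).$$
The interval $(y-\lambda,y+\lambda)$ lies either above $c$ or below $gc$. In the first case, $M\omega_y=\omega_y$ on $J$, and the drift is at most $\frac12\partial_y^2\Delta$. In the second, $M\omega_y=0$ on $J^c$, and the drift is nonpositive. It is therefore always at most $\frac12(\partial_y^2\Delta)_+$.

By Lemma 5.3 applied to $\omega_y$, the quantity $\partial_y^2\Delta$ changes by at most $C_\lambda z+o(1)$ over a clock interval of length $z$. Also $|\partial_y^4\Delta|\le C_\lambda$. For $u+z\le v_\xi$, uniformly over bounded $y$,
$$
\begin{aligned}
\Delta(u+z,y)&\le\Delta(u,y)+\tfrac z2\big(\partial_y^2\Delta(u,y)\big)_++C_\lambda z^2+o(1)\\
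&\le\max\Big\{\Delta(u,y),\ \frac{\Delta(u,y+\sqrt z)+\Delta(u,y-\sqrt z)}2\Big\}+C_\lambda z^2+o(1).
\end{aligned}
$$
Assumption 5.6 gives $\sup_y|\Delta(0,y)|=o(1)$. Iterating $N$ times with $z=v_\xi/N$ yields $\Delta(v_\xi,x)\le C_\lambda\bar V^2/N+o(1)$.

Let $N\to\infty$ and then $\lambda\to0$. The average of $\min(|w|,x)$ over $J$ is at most its average over $J^c$, up to $o(1)$. Thus, at clock $v_\xi$,
$$\langle\min(|w|,x)\rangle_1\le\langle\min(|w|,x)\rangle+o(1)\le rx+\xi+o(1).$$
Insert this in (14) with $x=\sqrt\xi$.

*Second bound.* At least $(r-\alpha)n$ active coordinates lie in $J^c$, and each has magnitude at least $gc$. By Lemma 5.4(a), w.h.p. $c<c_0/2$ at all clocks before $v_\xi$, where
$$c_0=\frac{3\sigma}{(r-\alpha)g}.$$

Let $P_s(y)$ be the expectation of $y+B_s$ clipped to $[-x,x]$. It is odd, solves $\partial_sP=\frac12P''$, and satisfies $0\le P_s'\le\min(1,2xp_s)$. For small $s>0$, put
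$$\phi(u,y)=\min(|y|,c_0)+P_{s+v_\xi-u}\big((|y|-c_0)_+\big).$$
The kinks at $|y|=c_0$ are concave. So $\partial_u\phi+\frac12\partial_y^2\phi\le0$ on $y\ne0$, as a distribution. Mollify at scale $\lambda<\min(c_0/2,\xi/\kappa)$. The drift is nonpositive on active coordinates by (2). It is zero on frozen coordinates of $J$, because these have $|w|<c_0/2$.

Apply Lemma 5.3 on $J$ and let $s,\lambda\to0$. The terminal function dominates $\min(|y|,x)$, and the initial function is at most $c_0+2xp_{v_\xi}|y|$. Hence
$$\big\langle\min(|w(v_\xi)|,x)\big\rangle_1\le c_0+x\mu\sqrt{\frac2{\pi v_\xi}}+o(1).$$
Use (13) and (14) with $x=\sqrt{\xi+1/g}$. ∎

### A.7 Proof of Theorem 5.9

Take $a=q^2/\langle q^2\rangle$, so that $\rho_a=\rho$, and let $v=zV^*$. Implied constants depend on $\kappa,\mu,\sigma,z_0$. Both $\rho/r$ and $\Lambda$ lie in $[0,\kappa^2]$, so we may assume that $r$ is small. Theorem 5.5(c) then gives $\theta\ge F\ge\mu z_0/4$ on $[0,v]$ w.h.p. Also $r\theta(0)^2\le\langle q^2w(0)^2\rangle$, so $\theta=O(r^{-1/2})$ w.h.p.

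*Mass above the threshold.* Fix $u\le v$. Since $\theta$ is nonincreasing, every score that is active before clock $u$ is at least $\theta(u)$. For small $\xi>0$, take $y=\theta(u)-\xi$ and mollify $a_j(|x|-y/q_j)_+$ at a scale below $\xi/\kappa$. Its drift vanishes on $[0,u]$. Apply Lemma 5.3 uniformly in $y$, and let $\xi\to0$. This gives
$$\big\langle a(|w(u)|-\theta(u)/q)_+\big\rangle=\big\langle a(|w(0)|-\theta(u)/q)_+\big\rangle+o(1).$$
The left side is $\langle aM|w|\rangle+O(r\theta)$, and $r\theta=O(\sqrt r)$. By Assumption 5.8 and the second-moment bound, the average on the right converges to the corresponding expectation, uniformly over bounded thresholds.

The same argument applies with $a=1$, where (9) gives
$$\mathbb E(X-\theta/Q)_+\big|_{\theta=\theta(u)}=r\sqrt{2u/\pi}+O(\sqrt r)+o(1).$$
Using (9) for the original $a$, and the Lipschitz property of $\Gamma$, we obtain
$$(\rho*p)(u)=\Gamma\big(r\sqrt{2u/\pi}\big)+O(\sqrt r)+o(1).\tag{15}$$

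*Abel inversion.* Put $\bar\rho(u)=r\Lambda(u/V^*)$. The substitution $y=u\sin^2\vartheta$ gives
$$\bar\rho(u)=r\int_0^u\frac{\Gamma'\big(r\sqrt{2y/\pi}\big)}{\pi\sqrt{y(u-y)}}\,dy.\tag{16}$$
Thus $\bar\rho$ is the convolution of $2p$ with the derivative of $\Gamma(r\sqrt{2u/\pi})$. Since $p*p\equiv\frac12$ and $\Gamma(0)=0$, the function $\bar\rho$ solves (15) without error. Convolving the difference with $2p$, and using $v\asymp r^{-2}$, gives
$$\sup_{u\le v}\Big|\int_0^u(\rho-\bar\rho)\Big|=O(r^{-1/2})+o(1).$$
Integration by parts and (8) now give
$$\big|((\rho-\bar\rho)*K_s)(v)\big|=O(r^{-1/2}/s)+o(1).\tag{17}$$

*Pointwise estimate.* The kernel in (16) is the arcsine density on $[0,u]$. The total variation distance between the arcsine laws on $[0,v]$ and $[0,v-y]$ is $\frac2\pi\arcsin\sqrt{y/v}\le\sqrt{y/v}$. Hence
$$|\bar\rho(v)-\bar\rho(v-y)|\le\kappa^2r\sqrt{y/v}.$$
This holds for all $v\le V^*$ and proves that $\Lambda$ is continuous. Together with (8), it gives
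$$|(\bar\rho*K_s)(v)-\bar\rho(v)|=O\big(r\sqrt{s/v}\,\log(2+v/s)\big).$$
Combine this with (11) and (17), taking $s=r^{-5/3}$. The result is $|\rho(v)-\bar\rho(v)|=O(r^{7/6}\log(2/r))+o(1)$, as required.

*Inversion.* Suppose $X$ and $Q$ are independent and $Q$ is not constant. Then $\Gamma(\mu)=\mu$. The map $q\mapsto\mathbb E(X-\theta/q)_+$ is nondecreasing, and is strictly increasing on $[1,\kappa]$ for small $\theta>0$. Its value at $Q$ therefore has nonnegative covariance with $Q^2$, and positive covariance for such $\theta$. Hence
$$0\le\Gamma(y)-y\le\mu-y,$$
and the first inequality is strict on an interval. Integration by parts, with vanishing boundary terms, gives
$$
\Lambda(1)=\frac2\pi\int_0^\mu\frac{\Gamma'(y)}{\sqrt{\mu^2-y^2}}\,dy=1-\frac2\pi\int_0^\mu\frac{(\Gamma(y)-y)\,y}{(\mu^2-y^2)^{3/2}}\,dy<1.
$$
Replacing $\Gamma(y)-y$ by $\mu-y$ makes the last integral equal to $\pi/2-1$. So $\Lambda(1)\ge2/\pi$.

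For sharpness, let $Q=\kappa$ with probability $\alpha$ and $Q=1$ otherwise. Take $\theta=\sqrt\kappa$ in the definition of $\Gamma$. As $\kappa\to\infty$, the argument tends to $\alpha\mu$ and the value tends to $\mu$. By monotonicity, $\Gamma(y)\to\mu$ for every $y>\alpha\mu$. Letting $\alpha\to0$ afterwards, dominated convergence gives $\Lambda(1)\to2/\pi$. ∎
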